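# The number of Geršgorin-type sets needed to describe the equimodular spectrum of a tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal Geršgorin set of a complex tensor contains the spectrum of its equimodular set. For $n\times n$ matrices, an intersection of $n!$ sets of this kind gives that spectrum exactly. We determine how many sets are required for general tensors of order $m\ge3$ and dimension $n$, when each set comes from a connected class of nonnegative tensors and the classes are fixed in advance. For fixed $m$ and $n\to\infty$, the number is $(m-1)^{(1+o(1))n^{m+1}/(m-1)!}$, even if any prescribed multiplicative error in the off-diagonal moduli is allowed. We also find the asymptotics of its logarithm when $m$ grows. The main step is an asymptotic formula, as $n\to\infty$ and uniformly in $d\ge2$, for the logarithm of the number of vertices of the Newton polytope of the resultant of $n$ forms of degree $d$ in $n$ variables.

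## 1. Introduction

Throughout, $N=\{1,\dots,n\}$ with $n\ge2$, and $\mathbb C^{[m,n]}$ is the space of complex tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. No symmetry is assumed. The entries with $i_1=i$ form row $i$. Following Qi [11], the spectrum $\sigma(\mathcal A)$ is the set of $\lambda$ for which the system
$$(\mathcal Ax^{m-1})_i:=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad i\in N,$$
has a solution $x\ne0$. We write $|\mathcal A|$ for the entrywise modulus and $\mathcal I$ for the identity tensor.

Let $\mathcal H$ be the set of nonnegative tensors $\mathcal B$ such that, for some $x>0$, the diagonal term of each $(\mathcal Bx^{m-1})_i$ exceeds the sum of the other terms. The minimal Geršgorin set of $\mathcal A$ is
$$\Gamma^R(\mathcal A)=\{z\in\mathbb C:|\mathcal A-z\mathcal I|\notin\mathcal H\}.$$
The equimodular set $\Omega(\mathcal A)$ consists of the tensors with the same diagonal and the same off-diagonal moduli as $\mathcal A$. The union $\sigma(\Omega(\mathcal A))$ of their spectra is the smallest inclusion set that uses only these data. Li and Li compared the two sets.

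**Theorem 1.1** [10]. *For every $\mathcal A\in\mathbb C^{[m,n]}$, we have $\partial\Gamma^R(\mathcal A)\subseteq\sigma(\Omega(\mathcal A))\subseteq\Gamma^R(\mathcal A)$.*

For matrices, the second inclusion becomes an equality when $\Gamma^R$ is intersected with $n!-1$ similar sets. This is due to Camion and Hoffman and to Levinger and Varga.

**Theorem 1.2** [3, 9]. *Let $m=2$, and let $\mathcal H_\phi$ be obtained from $\mathcal H$ by a permutation $\phi$ of the columns. Then $\sigma(\Omega(A))=\bigcap_\phi\{z:|A-zI|\notin\mathcal H_\phi\}$.*

We ask how many sets such an improvement of Theorem 1.1 needs when $m\ge3$. Call a nonnegative tensor $\mathcal B$ *regular* if $0\notin\sigma(\mathcal Q)$ whenever $|\mathcal Q|=\mathcal B$. Multiplying rows by numbers of modulus one shows that $z\notin\sigma(\Omega(\mathcal A))$ exactly when $|\mathcal A-z\mathcal I|$ is regular.

Permutations no longer account for all regular tensors. The tensor in $\mathbb C^{[3,2]}$ whose only nonzero entries are $b_{111}=b_{122}=b_{212}=1$ is regular, although its second row contains no pure power. We therefore allow much more general conditions.

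**Definition 1.3.** A *criterion* is a connected set $\mathcal T$ of regular tensors. Its inclusion set is
$$\Gamma^{\mathcal T}(\mathcal A)=\{z:|\mathcal A-z\mathcal I|\notin\mathcal T\}\supseteq\sigma(\Omega(\mathcal A)).$$
For $\gamma\ge1$, let $\Omega_\gamma(\mathcal A)$ consist of the tensors with the diagonal of $\mathcal A$ whose off-diagonal moduli lie between $\gamma^{-1}$ and $\gamma$ times those of $\mathcal A$. Let $\kappa_\gamma(m,n)$ be the least $k$ for which there are criteria $\mathcal T_1,\dots,\mathcal T_k$ with
$$\bigcap_{l=1}^k\Gamma^{\mathcal T_l}(\mathcal A)\subseteq\sigma(\Omega_\gamma(\mathcal A))\qquad\text{for all }\mathcal A\in\mathbb C^{[m,n]}.\tag{1.1}$$

The case $\gamma=1$ asks for an exact description. The definition covers every sufficient condition for regularity of the following form: some $x>0$ satisfies finitely many strict inequalities, each bounding a sum of monomials in $(\mathcal B,x)$ from above by one monomial. Indeed, the positive tensors satisfying such a condition form a convex set in logarithmic coordinates, and they are dense among all tensors satisfying it. This includes $\mathcal H$, the sets $\mathcal H_\phi$, and scaled product conditions of Brauer or Brualdi type. In particular, $\kappa_1(2,n)\le n!$.

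From now on $m\ge3$, and
$$d=m-1,\qquad M=\binom{n+d-1}{d},\qquad \rho=\min\{d,n\}.$$

**Theorem 1.4.** *The following estimates hold uniformly in $\gamma\ge1$.*

*(i) As $n\to\infty$, uniformly in $m\ge3$,*
$$\log\kappa_\gamma(m,n)=(1+o(1))\,n(n+d)M\log\rho .$$

*(ii) For fixed $n\ge2$ and $m\to\infty$,*
$$\log\kappa_\gamma(m,n)=(1+o(1))\,\frac{n}{(n-1)!}\Big(\frac12+\dots+\frac1n\Big)m^n .$$

Thus the $n!$ sets of Theorem 1.2 become $2^{(1/2+o(1))n^4}$ sets at order three. Part (i) rests on the following result.

**Theorem 1.5.** *Let $V(d,n)$ be the number of vertices of the Newton polytope of the resultant of $n$ forms of degree $d$ in $n$ variables. As $n\to\infty$, uniformly in $d\ge2$,*
$$\log V(d,n)=(1+o(1))\,n^2M\log\rho .$$
*The same estimate holds for the number of terms of the resultant and for the number of lattice points of its Newton polytope.*

Gelfand, Kapranov and Zelevinsky [6] proved that $V(d,2)=\binom{2d}d$. Sturmfels [12] described the vertices in general through mixed subdivisions, and algorithms for computing them appear in [4, 8]. Many subdivisions can give the same vertex, and we know of no earlier asymptotic count for $d\ge2$ and growing $n$.

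The closest counting result we know is that of Allamigeon, Chen, Gaubert and Goaoc [1]. They show that a lattice point bound is sharp to first order for coherent matching fields of fixed rank. Like them, and the works on order types they cite, we fix a small part of the parameters and vary the rest independently against it. Here the number of equations equals the number of variables, so almost every equation has to serve in both parts.

Section 2 relates criteria to the resultant. Section 3 gives a method for producing vertices, Section 4 contains the constructions, and Section 5 completes the proofs.

## 2. Components of the set of regular tensors

Let $\Delta_d$ be the set of $\alpha\in\mathbb Z_{\ge0}^n$ with coordinate sum $d$, so that $|\Delta_d|=M$. For $(i,\alpha)\in N\times\Delta_d$, the entries of row $i$ that multiply $x^\alpha$ form a *class* of size $\binom d\alpha=d!/(\alpha_1!\cdots\alpha_n!)$. Their sum is the coefficient of $x^\alpha$ in $(\mathcal Qx^d)_i$.

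The resultant $\operatorname{Res}$ is a polynomial in these $nM$ coefficients. It vanishes exactly when the $n$ forms have a common nonzero root, and it is homogeneous of degree $D=d^{n-1}$ in each row [6, Chapter 13]. We denote its Newton polytope by $\Pi$. As in [7], we write $\det\mathcal Q=\operatorname{Res}(\mathcal Qx^d)$, a polynomial in the $n^m$ entries.

We use the order map of Forsberg, Passare and Tsikh.

**Lemma 2.1** [5]. *Let $f$ be a polynomial in $s$ variables, and let $U$ be the set of $b\in\mathbb R_{>0}^s$ such that $f$ has no zero on the torus $|q_l|=b_l$, $1\le l\le s$. For $b\in U$, let $\nu_l(b)$ be the winding number of $f$ when $q_l$ goes once around its circle with the other variables fixed. Then $\nu(b)$ is a lattice point of the Newton polytope of $f$. Two points of $U$ lie in the same component if and only if they have the same $\nu$.*

**Proposition 2.2.** *The number $\kappa_1(m,n)$ equals the number of connected components of the set of regular tensors, and*
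$$\kappa_\gamma(m,n)\le\kappa_1(m,n)\le\binom{D+M-1}{M-1}^n\prod_{\alpha\in\Delta_d}\binom d\alpha^n .$$

*Proof.* Every nonnegative $\mathcal B$ equals $|\mathcal B-0\mathcal I|$. Hence (1.1) holds with $\gamma=1$ exactly when the criteria cover all regular tensors. This proves the first assertion, and $\kappa_\gamma\le\kappa_1$ is clear.

The regular tensors form a relatively open subset of the nonnegative orthant, so each component contains a positive tensor. The winding numbers $\nu$ of $\det$ are defined and locally constant on all regular tensors, including those with zero entries. By Lemma 2.1, they distinguish the components. They are nonnegative, and their sum over each row is $D$.

At most one winding number in each class is nonzero. To see this, take two entries $b\le b'$ in one class of a regular tensor, and fix all other entries. The determinant depends on the two corresponding variables only through their sum $\zeta$. By regularity, it has no zero in the annulus $b'-b\le|\zeta|\le b'+b$. This annulus contains the disc $|\zeta-b'|\le b$, so the winding number of the first entry is zero.

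Each row of $\nu$ is therefore determined by a distribution of $D$ among the $M$ classes and a choice of one entry per class. ∎

Since $M\ge\max\{1,d^{n-1}/(n-1)!\}$, we have $D/M\le\rho^{n-1}$. Consequently,
$$\binom{D+M-1}{M-1}\le\big(e(1+D/M)\big)^M\le(e\rho^n)^M,\qquad \binom d\alpha\le\min\{d!,n^d\}\le\rho^d.\tag{2.1}$$

We say that a weight $w\in\mathbb R^{N\times\Delta_d}$ *selects* $v$ if $v$ is the unique maximizer of $\langle w,\cdot\rangle$ on $\Pi$.

**Proposition 2.3.** *For every $\gamma\ge1$,*
$$\kappa_\gamma(m,n)\ge\sum_{v\text{ a vertex of }\Pi}\ \prod_{(i,\alpha):\,v_{i\alpha}>0}\binom d\alpha .$$

*Proof.* Let $w$ select $v$, and choose a representative entry in each class. Define a positive tensor $\mathcal B$ by giving the representative of $(i,\alpha)$ the value $t^{w_{i\alpha}}$, and the other entries of that class the value $t^{w_{i\alpha}-1}$.

Suppose that $\gamma^{-1}\mathcal B\le|\mathcal Q|\le\gamma\mathcal B$, and let $q_{i\alpha}$ be the representative entries of $\mathcal Q$. As $t\to\infty$, uniformly in $\mathcal Q$,
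$$\det\mathcal Q=(1+o(1))\,a_v\prod q_{i\alpha}^{v_{i\alpha}},$$
where $a_v\ne0$ is the coefficient of $\operatorname{Res}$ at $v$. For large $t$ we get $0\notin\sigma(\Omega_\gamma(\mathcal B))$, so every list satisfying (1.1) covers $\mathcal B$.

Moreover, $\nu(\mathcal B)$ equals $v_{i\alpha}$ at the representatives and zero elsewhere. The sum in the statement counts the distinct vectors $\nu$ obtained in this way, and $\nu$ is constant on each criterion. ∎

## 3. Vertices of the resultant polytope

Given a weight $w$, the *value* of $(j,\beta)\in N\times\Delta_d$ at $p\in\mathbb R^n$ is $w_{j\beta}+\langle\beta,p\rangle$. The next lemma is one direction of the description of the tropical resultant by Jensen and Yu [8, Theorem 2.4]. We include a short proof.

**Lemma 3.1.** *If, at some $p$, the largest value in every row is attained at least twice, then $w$ selects no vertex.*

*Proof.* Let $t\ge1$, and choose a maximal pair $(j,\beta_j)$ in each row. Give every other pair $(j,\beta)$ the coefficient $t^{w_{j\beta}}$. Choose the coefficient of $(j,\beta_j)$ so that the $j$th form vanishes at $(t^{p_1},\dots,t^{p_n})$. Its modulus then lies between $t^{w_{j\beta_j}}$ and $Mt^{w_{j\beta_j}}$.

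The resultant vanishes for every $t$. If $w$ selected a vertex, the corresponding term would dominate the sum of all other terms as $t\to\infty$, a contradiction. ∎

We look for many coordinates of $w$, each of which produces such a tie at many different thresholds.

**Definition 3.2.** Let $P\subset N\times\Delta_d$ contain no whole row, and let $w$ be a weight. Write $F_j(p)$ for the largest value at $p$ of a pair $(j,\beta)\notin P$. A point $p$ is a *witness* for $(i,\alpha)\in P$ if the following hold.

1. For each $j\ne i$, exactly two pairs $(j,\beta_j),(j,\beta_j')\notin P$ attain $F_j(p)$, and the $n-1$ vectors $\beta_j-\beta_j'$ are linearly independent.
2. The value of $(i,\alpha)$ exceeds $F_i(p)$. The difference is called the *excess*.
3. Every other $(j,\beta)\in P$ has value less than $F_j(p)$.

The set $P$ is *$K$-readable* if there is one weight $w$ for which every pair in $P$ has $K$ witnesses with distinct excesses.

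Witnesses persist under small changes of $w$. Indeed, the $n-1$ equations in condition 1 determine $p$ continuously, up to an irrelevant multiple of $(1,\dots,1)$, and the remaining requirements are strict inequalities. The excesses also vary continuously.

**Proposition 3.3.** *If $P$ is $K$-readable, then $\Pi$ has at least $K^{|P|}$ vertices $v$ with $v_\xi>0$ for all $\xi\in P$.*

*Proof.* After a small perturbation, the coordinates of $w$ are linearly independent over $\mathbb Q$. Let $\delta_{\xi1}<\dots<\delta_{\xi K}$ be the excesses for $\xi\in P$, and put $\delta_{\xi0}=0$.

Consider weights $w-y$, where $y\ge0$ is supported on $P$. If $y_\xi=\delta_{\xi k}$ for some $\xi$ and some $k\ge1$, then the corresponding witness satisfies the hypothesis of Lemma 3.1 for $w-y$. Hence
$$y_\xi\in\{\delta_{\xi1},\dots,\delta_{\xi K}\}\text{ for some }\xi\quad\Longrightarrow\quad w-y\text{ selects no vertex}.\tag{3.1}$$

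In each of the $K^{|P|}$ boxes $\prod_{\xi\in P}(\delta_{\xi,k_\xi-1},\delta_{\xi k_\xi})$, choose $y$ so that the coordinates of $w-y$ are linearly independent over $\mathbb Q$. Then $w-y$ selects a vertex $v$. The weights selecting a given vertex form a convex set, while a segment joining two different boxes contains a point of the kind in (3.1). So different boxes give different vertices.

Finally, $\Pi$ lies in the nonnegative orthant. If $v_\xi=0$, then $v$ would remain selected when $y_\xi$ is increased to $\delta_{\xi k_\xi}$, contrary to (3.1). ∎

Our witnesses will come from products of binomials. A *menu* gives each $j\in N$ a list of $d$ *options* $(\pi_{jk},r_{jk})$, $1\le k\le d$, with *parent* $\pi_{jk}\in N\setminus\{j\}$ and *offset* $r_{jk}\in\mathbb R$. Repetitions are allowed. Put
$$G_j(p)=\sum_{k=1}^d\max\{p_j,\ p_{\pi_{jk}}+r_{jk}\}.$$

A *choice with root $i$* picks a number $k_j\in\{1,\dots,d\}$ for every $j\ne i$, so that the arcs $j\to\pi_{jk_j}$ form a tree directed towards $i$. Its *point* $p$ is defined, up to an additive constant, by $p_j=p_{\pi_{jk_j}}+r_{jk_j}$ for $j\ne i$. An index $j\ne i$ is *active* for $\alpha$ if it lies on the path from some $l$ with $\alpha_l>0$ to the root, including $l$ itself.

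**Lemma 3.4.** *Fix a menu, a set $P\subset N\times\Delta_d$, and real numbers $c_\xi$ for $\xi\in P$. Suppose that every $\xi=(i,\alpha)\in P$ satisfies the following.*

*(a) The vector $\alpha$ has a positive coordinate outside $\{i,\pi_{i1},\dots,\pi_{id}\}$.*

*(b) There are $K$ choices with root $i$ and a common tree, any two of which differ at an index active for $\alpha$, whose points satisfy*
$$p_i>p_{\pi_{ik}}+r_{ik}\quad(1\le k\le d),\qquad c_\xi+\langle\alpha,p\rangle=dp_i,\tag{3.2}$$
$$c_\eta+\langle\beta,p\rangle<G_j(p)\qquad\text{for all }\eta=(j,\beta)\in P\setminus\{\xi\}.\tag{3.3}$$

*Then $P$ is $K$-readable.*

*Proof.* Put $w_\xi=c_\xi+\varepsilon$ on $P$. For small $\varepsilon>0$, replacing $c$ by $w$ preserves (3.3) and turns the equation in (3.2) into $w_\xi+\langle\alpha,p\rangle>dp_i$. Next perturb the $nd$ offsets so that they are linearly independent over $\mathbb Q$, and recompute the points. If the perturbation is small, all these strict inequalities survive.

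Expand $G_j$ as a maximum of affine functions, keeping the largest constant term for each slope. This defines weights $w_{j\beta}$ for certain $\beta$ supported on $j$ and its parents. By (a), these pairs lie outside $P$. Give all remaining pairs outside $P$ weights so negative that their values are below $G_j$ at each of our finitely many points. Then $F_j=G_j$ at these points, and conditions 2 and 3 of Definition 3.2 hold.

For $j\ne i$, the $k_j$th maximum in $G_j(p)$ is a tie. No other maximum is a tie, because $p_j-p_{\pi_{jk}}$ is an integer combination of chosen offsets and cannot equal an unchosen offset. Thus exactly two exponents attain $F_j(p)$. Their difference is $\mathbf e_j-\mathbf e_{\pi_{jk_j}}$, where $\mathbf e_j$ is the $j$th unit vector. These differences are independent because the arcs form a tree. This is condition 1.

The excess is
$$w_\xi+\sum_l\alpha_l(p_l-p_i)=w_\xi+\sum_{j\ne i}\lambda_jr_{jk_j},$$
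where $\lambda_j$ is the sum of $\alpha_l$ over those $l$ whose path to the root contains $j$. The integer $\lambda_j$ is positive when $j$ is active. By independence of the offsets, the $K$ excesses are distinct. ∎

To pass to higher degrees, we fold a large simplex onto a small one. The partial sums $s_j=\alpha_1+\dots+\alpha_j$ identify $\operatorname{conv}\Delta_d$ with
$$\Sigma_d=\{0\le s_1\le\dots\le s_{n-1}\le d\}.$$
For positive integers $k$ and $d_0$, let $\tau(s)=\operatorname{dist}(s,2d_0\mathbb Z)$. Define $\varphi:\Sigma_{kd_0}\to\Sigma_{d_0}$ by applying $\tau$ to every $s_j$ and sorting the results. The next proof uses the standard device of gluing along a regular subdivision, as in Viro's patchworking (see [6]).

**Lemma 3.5.** *If $P\subset N\times\Delta_{d_0}$ is $K$-readable, then so is*
$$\tilde P=\{(i,\alpha)\in N\times\Delta_{kd_0}:(i,\varphi(\alpha))\in P\}.$$
*Moreover, for every $d\ge kd_0$, the set $N\times\Delta_d$ has a $K$-readable subset of size $|\tilde P|$.*

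*Proof.* The hyperplanes $s_j\in d_0\mathbb Z$ cut $\mathbb R^{n-1}$ into cubes, and $\tau$ maps each cube affinely onto $[0,d_0]^{n-1}$. Two folded coordinates agree exactly on the hyperplanes $s_j\pm s_l\in2d_0\mathbb Z$, $j<l$. The facets of $\Sigma_{kd_0}$ lie on hyperplanes of these two families. Hence the two families cut $\Sigma_{kd_0}$ into closed cells $S$, on each of which $\varphi$ is an affine bijection onto $\Sigma_{d_0}$ and a bijection on lattice points. Let $\varphi_S$ be its affine extension.

Take an affine equation $h=0$ for each of these hyperplanes that meets $\Sigma_{kd_0}$, and put $W=-\sum_h|h|$. On a cell $S$, the function $W$ agrees with an affine function $W_S$, and $W<W_S$ on $\Sigma_{kd_0}\setminus S$. Starting from the weight $w$ for $P$, define
$$\tilde w_{j\beta}=\Lambda W(\beta)+w_{j,\varphi(\beta)},$$
where $\Lambda$ is large.

Let $(i,\alpha)\in\tilde P$. Choose a cell $S$ containing $\alpha$ and one of the $K$ witnesses $p$ for $(i,\varphi(\alpha))$. Since the coordinate sum is constant on $\Delta_{kd_0}$, there is $\tilde p$ with
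$$\langle\beta,\tilde p\rangle=\langle\varphi_S(\beta),p\rangle-\Lambda W_S(\beta)\qquad(\beta\in\Delta_{kd_0}).$$
For $\beta\in S$, the value of $(j,\beta)$ at $\tilde p$ equals that of $(j,\varphi(\beta))$ at $p$. For $\beta\notin S$, it tends to $-\infty$ as $\Lambda\to\infty$. So for large $\Lambda$, the point $\tilde p$ is a witness with the same excess as $p$. One $\Lambda$ serves all of the finitely many witnesses.

For the last assertion, translate all exponents by $(d-kd_0)\mathbf e_n$, and give the pairs outside the translated simplex sufficiently negative weights. ∎

## 4. Construction of readable sets

This section shows that almost all pairs can be made readable at once, with $K\ge\rho^{(1-o(1))n}$. We begin with small degrees.

**Proposition 4.1.** *As $n\to\infty$, uniformly for $2\le d\le n^{1/7}$, there is a $K$-readable set $P\subset N\times\Delta_d$ with $|P|=(1-o(1))nM$ and $\log K=(1-o(1))n\log d$.*

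*Proof.* Put
$$g=\lfloor n^{1/3}\rfloor,\qquad h=\lceil\log_2(18n)\rceil,\qquad b=\lfloor n/g\rfloor-g-h.$$
For each $t=1,\dots,g$, reserve distinct indices
$$Y_{t,1},\dots,Y_{t,g},\qquad Z_{t,1},\dots,Z_{t,h},\qquad X_{t,1},\dots,X_{t,b}$$
in $N$. The last $b$ of these form *block $t$*. Write $Z_{t,0}=Y_{t,g}$ and $X_{t,0}=Z_{t,h}$.

*Step 1: the menu.* Use the following options, repeating the last one in each list until there are $d$.

| Index | Options (parent, offset) |
|---|---|
| $Y_{t,1}$, and every unreserved index | $(X_{1,b},0)$ |
| $Y_{t,u}$, $u>1$ | $(X_{u,b},0)$, $(Y_{t,u-1},0)$ |
| $Z_{t,l}$, $1\le l<h$ | $(Z_{t,l-1},0)$, $(Z_{t,l-1},2^{l-1})$ |
| $Z_{t,h}$ | $(Z_{t,h-1},0)$, $(Z_{t,h-1},-2^{h-1})$ |
| $X_{t,s}$, $s\ge1$ | $(X_{t,s-1},-4)$, $(X_{t,s-1},1)$ |

We call $p_j$ the *height* of $j$. To *attach block $t$ to block $u$*, give $Y_{t,l}$ the parent $X_{l,b}$ for $l\le u$, and the parent $Y_{t,l-1}$ for $l>u$. The path from $X_{t,0}$ then leads to $X_{u,b}$. Through the offsets at the $Z_{t,l}$, the height of $X_{t,0}$ minus that of $X_{u,b}$ can be made any integer in $[-2^{h-1},2^{h-1})$, without changing any parent.

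Let $P$ consist of the pairs $(i,\alpha)$ such that $\alpha$ is a zero-one vector, and $i$ and the $d$ indices of $\operatorname{supp}\alpha$ lie in $d+1$ different blocks. Put $c_\xi=-7bd$ for all $\xi\in P$. Condition (a) of Lemma 3.4 holds.

*Step 2: the choices.* Fix $(i,\alpha)\in P$. Call the block containing $i$ the root block, the blocks meeting $\operatorname{supp}\alpha$ peak blocks, and the other $g-d-1$ blocks free. Arrange them cyclically: first the root block, then the free blocks, then the peak blocks. Attach each block to its predecessor.

No arc leaves $i$, and following parents from any index leads to $i$. So we obtain a tree with root $i$. The path from a peak block to $i$ passes through all free blocks, so every index in a free block is active.

Choose the offsets so that the heights are as follows.

- In the root block, let $i=X_{t,s}$. The index $X_{t,l}$ has height $l-s$ for $l\ge s$, and height $-2+4(s-1-l)$ for $0\le l<s$.
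- In a free block, $X_{t,0}$ has height $5b$, and the $b$ options are chosen arbitrarily. All heights in the block lie in $[b,6b]$.
- In a peak block, let $X_{t,s}\in\operatorname{supp}\alpha$. Start with height $7b-s$ at $X_{t,0}$, use offset $1$ up to $X_{t,s}$, and use offset $-4$ afterwards.

All these heights are integers in $[-2,7b]$. Since $2^{h-1}>7b+2$, the attachments can realize them. We obtain $K=d^{(g-d-1)b}$ choices with a common tree, any two of which differ in a free block.

*Step 3: the inequalities.* We have $p_i=0$, and the only possible parent of $i$ has height $-2$. Among indices in blocks, the largest height is $7b$, and it is attained exactly on $\operatorname{supp}\alpha$. This proves (3.2). It also shows that $c_\eta+\langle\beta,p\rangle\le0$ for all $\eta=(j,\beta)\in P$, with equality only when $\beta=\alpha$.

Since $G_i(p)=0$, condition (3.3) follows once $G_j(p)>0$ for every index $j\ne i$ in a block. If $p_j>0$, then $G_j(p)\ge dp_j>0$. The only other possibility is that $j$ immediately precedes $i$ in the root block. Then $j$ has height $-2$ and its parent has height $2$, so $G_j(p)=-2+3(d-1)>0$. By Lemma 3.4, $P$ is $K$-readable.

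*Step 4: the count.* We have $(g-d-1)b=n(1-O(dn^{-1/3}))$, which gives the estimate for $K$. Also,
$$|P|=gb\binom{g-1}{d}b^d\ge\frac{((g-d)b)^{d+1}}{d!}\ge\big(1-O(d^2n^{-1/3})\big)\frac{n^{d+1}}{d!}.$$
As $d\le n^{1/7}$ and $M\le(n+d)^d/d!=(1+o(1))n^d/d!$, the estimate for $|P|$ follows. ∎

For larger degrees there are enough options to move between arbitrary heights in one step. We then use logarithmic heights, so that Gibbs' inequality singles out the required exponent. In the next proposition, indices are read modulo $n$.

**Proposition 4.2.** *Let $n\ge3$, and let $L\ge1$ and $1\le R<n$ be integers. Suppose that $\mu=\lfloor d/(12(L+1)^2)\rfloor\ge1$. Then the set*
$$P(d,L,R)=\{(i,\alpha)\in N\times\Delta_d:\ \max_j\alpha_j\le L,\ \ \alpha_{i-1}+\dots+\alpha_{i-R}>0\}$$
*is $\mu^{n-R}$-readable.*

*Proof.* We will take $C$ large, and then $T$ large. Let
$$\Theta=\{-C\}\cup\{\log a:1\le a\le L\}\cup\{\log(d-a):0\le a\le L\},$$
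where $a$ runs over integers. This set has $2L+2$ elements.

Every option of $j$ has parent $j-1$. For each triple $(\theta,\theta',\omega)\in\Theta\times\Theta\times\{1,0,-3\}$, include $\mu$ options with offset $\theta-\theta'+\omega T$. Complete the list with zero offsets. Each value of $\omega$ is used by at most $d/3$ of the former options, so
$$\sum_kr_{jk}\ge-\tfrac23dT+O(1).\tag{4.1}$$
In this proof, $O(1)$ denotes a quantity bounded independently of $T$.

For $\xi=(i,\alpha)\in P(d,L,R)$, put $q_i^\xi=\log(d-\alpha_i)$. For $j\ne i$, put $q_j^\xi=\log\alpha_j$ if $\alpha_j>0$, and $q_j^\xi=-C$ otherwise. Define
$$p^\xi=q^\xi-T\mathbf e_i-3T\mathbf e_{i-1},\qquad c_\xi=dp_i^\xi-\langle\alpha,p^\xi\rangle .$$

For every $j\ne i$, at least $\mu$ options have offset $p_j^\xi-p_{j-1}^\xi$. The tree is the path $i-1\to i-2\to\dots\to i+1\to i$, and its $n-R$ indices $i+1,\dots,i+n-R$ are active. So there are $\mu^{n-R}$ choices with point $p^\xi$, any two of which differ at an active index.

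Condition (a) of Lemma 3.4 holds because $d>2L$. Condition (3.2) holds for large $T$, because $p_i^\xi-p_{i-1}^\xi=2T+O(1)$ and all offsets are at most $T+O(1)$. It remains to check (3.3) for $\eta=(j,\beta)\ne\xi$.

*Case $j\ne i$.* All coordinates of $p^\xi$ are bounded above independently of $T$. Hence
$$c_\eta+\langle\beta,p^\xi\rangle\le(-d+\beta_j+3\beta_{j-1})T+O(1)\le-(d-4L)T+O(1).$$
If $j\ne i-1$, then $G_j(p^\xi)\ge dp_j^\xi=O(1)$. If $j=i-1$, then (4.1) gives
$$G_j(p^\xi)\ge dp_{i-2}^\xi+\sum_kr_{jk}\ge-\tfrac23dT+O(1).$$
Since $d>12L$, (3.3) holds for large $T$.

*Case $j=i$.* Now $\beta\ne\alpha$. The terms containing $T$ cancel, and
$$c_\eta+\langle\beta,p^\xi\rangle-G_i(p^\xi)=\sum_{l\ne i,\ \beta_l>0}\beta_l\Big(q_l^\xi-\log(d-\alpha_i)-\log\frac{\beta_l}{d-\beta_i}\Big).\tag{4.2}$$
If $\beta_l>0=\alpha_l$ for some $l\ne i$, this is negative for large $C$.

Otherwise, consider the probability vectors $\bar\alpha=(\alpha_l/(d-\alpha_i))_{l\ne i}$ and $\bar\beta=(\beta_l/(d-\beta_i))_{l\ne i}$. Then (4.2) equals
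$$(d-\beta_i)\sum_{\bar\beta_l>0}\bar\beta_l\log(\bar\alpha_l/\bar\beta_l).$$
By Gibbs' inequality, this is negative unless $\bar\alpha=\bar\beta$.

Suppose that $\bar\alpha=\bar\beta$. Then $\beta_l=t\alpha_l$ for all $l\ne i$, where $t=(d-\beta_i)/(d-\alpha_i)$, and $t\ne1$ because $\beta\ne\alpha$. By symmetry we may assume $t<1$. Since $t$ is a ratio of positive integers at most $L$, we have $t\le1-1/L$. But also $t\ge1-L/d$, which contradicts $d>L^2$.

Thus (3.3) holds in both cases, and Lemma 3.4 applies. ∎

Combining the two constructions with folding covers every degree.

**Theorem 4.3.** *As $n\to\infty$, uniformly in $d\ge2$, there is a $K$-readable set $P\subset N\times\Delta_d$ with*
$$|P|=(1-o(1))nM,\qquad\log K\ge(1-o(1))n\log\rho .$$

*Proof.* By Proposition 4.1, we may assume $d>n^{1/7}$. Put
$$k=\max\Big\{1,\Big\lfloor\frac d{n\log n}\Big\rfloor\Big\},\quad d_0=\Big\lfloor\frac dk\Big\rfloor,\quad L=\lceil\log^3n\rceil,\quad R=\Big\lceil\frac n{\sqrt{d_0}}\Big\rceil .$$
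For large $n$ we have $n^{1/7}<\rho\le d_0\le2n\log n$ and $kd_0/d\ge1-1/(n\log n)$. Therefore
$$|\Delta_{kd_0}|\ge(kd_0/d)^{n-1}M=(1-o(1))M.$$

Apply Proposition 4.2 in degree $d_0$, and then Lemma 3.5. Since $R=o(n)$ and $\log\mu=\log d_0-O(\log\log n)$, the number $K=\mu^{n-R}$ is as large as required. It remains to show that, for uniformly random $(i,\alpha)\in N\times\Delta_{kd_0}$ and $\beta=\varphi(\alpha)$, we have $(i,\beta)\in P(d_0,L,R)$ with probability $1-o(1)$.

The partial sums of $\alpha$ form a uniformly random multiset of size $n-1$ from $\{0,\dots,kd_0\}$. Such a multiset is generated by Pólya's urn: start with one ball of each value, draw $n-1$ times, and return each drawn ball with an extra copy. The draws are exchangeable. They avoid a given set of $t$ values with probability
$$\prod_{l=0}^{n-2}\Big(1-\frac t{kd_0+1+l}\Big)\le\exp\Big(-\frac{t(n-1)}{kd_0+n}\Big).\tag{4.3}$$

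If $\max_j\beta_j>L$, then the folded draws miss $L$ consecutive integers in $[1,d_0-1]$. Each of these integers has $k$ preimages under $\tau$. By (4.3), this event has probability at most
$$d_0\exp\big(-L(n-1)/(d_0+n)\big)=o(1).$$

Every integer in $[0,d_0]$ has at most $k$ preimages. So two given draws have the same image with probability at most $(k+1)/(kd_0+2)\le2/d_0$. The expected number of ordered pairs of distinct draws with equal images is thus at most $2n^2/d_0$.

If $i\ge R+2$ and $\beta_{i-1}=\dots=\beta_{i-R}=0$, then the $(i-1)$th folded draw in sorted order is the first member of at least $R$ such pairs. Hence the expected number of $i\in N$ with $\beta_{i-1}+\dots+\beta_{i-R}=0$ is at most
$$R+1+\frac{2n^2}{Rd_0}=o(n).$$
Both conditions defining $P(d_0,L,R)$ therefore hold with probability $1-o(1)$. ∎

## 5. The number of criteria

We now prove the theorems stated in the introduction.

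*Proof of Theorem 1.5.* Proposition 3.3 and Theorem 4.3 give
$$\log V(d,n)\ge|P|\log K\ge(1-o(1))n^2M\log\rho .$$
Every vertex is the exponent of a term, and every such exponent is a lattice point of $\Pi$. A lattice point of $\Pi$ is nonnegative and has all row sums equal to $D$. By (2.1), there are at most $(e\rho^n)^{nM}$ of them. ∎

*Proof of Theorem 1.4(i).* Proposition 2.2 and (2.1) give
$$\log\kappa_\gamma(m,n)\le nM\big(1+(n+d)\log\rho\big).$$
With $P$ and $K$ from Theorem 4.3, Propositions 2.3 and 3.3 give
$$\log\kappa_\gamma(m,n)\ge|P|\log K+\sum_{(i,\alpha)\in P}\log\binom d\alpha .\tag{5.1}$$
The first term is at least $(1-o(1))n^2M\log\rho$. This suffices when $d\le n^{1/7}$.

For $d>n^{1/7}$, put $L'=\lceil(1+d/n)\log^2n\rceil$. Apply (4.3) with $d$ in place of $kd_0$. It shows that the proportion of $\alpha\in\Delta_d$ with $\alpha_1\ge L'$ is at most $\exp(-\frac12\log^2n)$. By symmetry, all but $o(M)$ exponents satisfy $\max_j\alpha_j\le L'$. For these exponents,
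$$\binom d\alpha\ge\Big(\frac d{eL'}\Big)^d\ge\Big(\frac\rho{4e\log^2n}\Big)^d=\rho^{(1-o(1))d}.$$
So the sum in (5.1) is at least $(1-o(1))ndM\log\rho$, as required. ∎

For fixed dimension, a single vertex with large support is enough.

**Lemma 5.1.** *For all $n,d\ge2$, the polytope $\Pi$ has a vertex $v$ such that $v_{i\alpha}>0$ whenever $\alpha_i>0$.*

*Proof.* Read indices modulo $n$. Let $u_j\in\mathbb R^n$ have coordinates $u_{jj}=0$, $u_{j,j-1}=-1$, and $u_{jl}=-2n$ otherwise. For small $\varepsilon>0$, put
$$w_{j\beta}=-\tfrac12\|\beta\|_2^2+\varepsilon\langle u_j,\beta\rangle .$$

Suppose that $\alpha=\theta+\mathbf e_i$ with $\theta\in\Delta_{d-1}$. Take $p=\theta+\varepsilon y$, where $y_{i+l}=-l$ for $0\le l<n$. Up to a constant, the value of $(j,\beta)$ at $p$ is
$$-\tfrac12\|\beta-\theta\|_2^2+\varepsilon\langle u_j+y,\beta\rangle .$$
For small $\varepsilon$, its maximizers are the exponents $\theta+\mathbf e_l$ for which $u_{jl}+y_l$ is largest. In row $j\ne i$, these are given by $l=j$ and $l=j-1$. In row $i$, the only one is given by $l=i$. Thus $p$ is a witness for $(i,\alpha)$ with respect to the one-element set $P=\{(i,\alpha)\}$.

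Perturb $w$ so that it selects a vertex $v$ and all these witnesses persist. By Lemma 3.1, lowering $w_{i\alpha}$ by the corresponding excess gives a weight that selects no vertex. If $v_{i\alpha}$ were zero, that weight would still select $v$. Hence $v_{i\alpha}>0$. ∎

*Proof of Theorem 1.4(ii).* Let $E=\sum_{\alpha\in\Delta_d}\log\binom d\alpha$. For fixed $n$, Proposition 2.2 and (2.1) give $\log\kappa_\gamma\le nE+O(d^{n-1})$.

There are $O(d^{n-2})$ pairs $(i,\alpha)$ with $\alpha_i=0$, and each has $\log\binom d\alpha=O(d)$. Hence Proposition 2.3 and Lemma 5.1 give $\log\kappa_\gamma\ge nE-O(d^{n-1})$.

By Stirling's formula, $\log\binom d\alpha=-\sum_j\alpha_j\log(\alpha_j/d)+O(\log d)$. Taking Riemann sums over the simplex, we obtain
$$\frac E{dM}\longrightarrow-n(n-1)\int_0^1x(1-x)^{n-2}\log x\,dx=\frac12+\dots+\frac1n .$$
Since $M\sim d^{n-1}/(n-1)!$, the result follows. ∎

The component count also restricts exact procedures that are not lists of criteria.

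**Corollary 5.2.** *Fix $m\ge3$. An algebraic computation tree over $\mathbb R$ that decides whether $0\in\sigma(\Omega(\mathcal B))$ for every nonnegative tensor $\mathcal B$ of order $m$ and dimension $n$ has depth at least $c_mn^{m+1}$ for large $n$, where $c_m>0$.*

*Proof.* After adding $n^m$ sign tests, the tree decides membership in the set of regular tensors. Ben-Or [2] proved that deciding a subset of $\mathbb R^s$ with $k$ components requires depth at least $c\log k-c's$, for absolute constants $c,c'>0$. Apply this with $s=n^m$ and $k=\kappa_1(m,n)$, using Proposition 2.2 and Theorem 1.4(i). ∎

## 6. Conclusions

The inclusion $\sigma(\Omega(\mathcal A))\subseteq\Gamma^R(\mathcal A)$ of Li and Li can be made an equality by intersecting the inclusion sets of finitely many connected criteria. For fixed $m\ge3$ and $n\to\infty$, the shortest list of criteria that works for all tensors has length
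$$(m-1)^{(1+o(1))\,n^{m+1}/(m-1)!}.$$
Allowing any prescribed multiplicative error in the off-diagonal moduli leaves this estimate unchanged. The reason is that, on a logarithmic scale, the resultant polytope has as many vertices as its degrees permit.

These results concern lists fixed in advance for all of $\mathbb C^{[m,n]}$. They do not determine the number of sets needed for one given tensor, or for symmetric tensors only. The lower order terms in Theorems 1.4 and 1.5 are also not determined here.
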